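\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Slope Exponents for Jointwise Saturated Funnel Control\\ of Euler--Lagrange Systems with Many Joints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how steep the bounded transformation function in the input-constrained prescribed performance controller of Das and Jagtap has to be. Consider unknown Euler--Lagrange systems with $n$ joints, inertia condition number at most $\kappa$, and total load at most a fixed fraction $\delta\in(0,1)$ of the torque limit. Let $\theta=\delta/(1+\delta)$. We prove that a slope of order $n\kappa^{\theta}$ in the torque law keeps the position and velocity errors inside their funnels when both start at zero. Conversely, for every $\alpha\in(0,1)$, all odd nondecreasing transformations with slope below a constant times $(n\kappa^\theta)^{1-\alpha}$ let the velocity error of some such system leave its funnel, provided that $\kappa\ge C$ and $n\ge C\log\kappa$, where $C=C(\delta,\alpha)$. The examples have constant inertia and start at rest. In this range both exponents are therefore optimal, and the exponent of $\kappa$ is strictly smaller than the value $1/2$ given by the kinetic energy argument.
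\end{abstract}

\section{Introduction}
A robot that works near people or obstacles has to respect error bounds and torque limits at the same time, often without a reliable model. Inertial coupling makes this difficult. The torque that corrects one joint also accelerates the others, and the effect is large when heavy and light motions are present together.

Prescribed performance control \cite{BR} and funnel control \cite{IRS} confine the error to a chosen envelope without identifying the plant. Under input limits, one either imposes a feasibility condition \cite{HIR,DGB} or lets the funnel widen \cite{Berger,Gk}. Das and Jagtap \cite{DJ} keep the funnels fixed and drive each joint by a bounded transformation of its own normalized error. Their design is also used in \cite{LfD}. Their feasibility condition, like the recent conditions for coupled systems in \cite{Gk,DGB}, compares a worst-case acceleration with a smallest input gain. Even for diagonal inertia, such a comparison asks for a torque of at least $\kappa$ times the disturbance, where $\kappa$ is the condition number of the inertia.

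Robust manipulator control suggests paying with gain instead of torque \cite{SL,Spong}. If the torque limit exceeds the load and the transformation is steep, the kinetic energy of the error decreases outside a small neighborhood of zero. Converting energy into a bound on each joint then costs a factor $\sqrt\kappa$. Since steep feedback amplifies noise and requires fast sampling, it matters whether this cost is real, and whether a better shaped transformation avoids it. The exact input requirement in \cite{DGB} concerns a scalar plant. We know of no earlier result that answers the question for coupled inertia.

We answer it for the controller of \cite{DJ}, with funnel parameters and torque limits common to all joints. Suppose that the load is at most $\delta<1$ times the torque limit. Theorem~\ref{thm:upper} replaces $\sqrt\kappa$ by a factor of order $\kappa^{\delta/(1+\delta)}$, also for configuration-dependent inertia. A slope of order $n\kappa^{\delta/(1+\delta)}$ then preserves both funnels from zero initial error. Our main result, Theorem~\ref{thm:lower}, shows that neither exponent can be lowered by any odd nondecreasing transformations, even if they differ between joints. It requires $\kappa$ to be large and $n$ to be at least a constant times $\log\kappa$.

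The upper bound compares the trajectory with a varying reference point. This idea is taken from the analysis of the last iterate of the subgradient method \cite{ZG,BCCP}, where the loss is additive and at most logarithmic. The lower bound specifies an example through its Gram matrix, as is also done in \cite{BCCP}, and uses the classical fact that dither flattens a nonlinearity \cite{ZS}. Its two new components are a cascade from heavy to light joints that attains the exponent $\delta/(1+\delta)$, and a tree of levers that starts this cascade from rest.

\section{Preliminaries and Problem Formulation}

\subsection{Notations}
We write $\|\cdot\|_p$ for the $\ell_p$ norm and its induced matrix norm, and $\|y\|_M=(y^\top My)^{1/2}$. The integers from $a$ to $b$ form the set $[a;b]$. Relations that involve time derivatives hold almost everywhere.

\subsection{System and Controller Definition}
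The plant is
\begin{equation}\label{eq:plant}
M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),\qquad x\in\R^n,\quad v=\dot x.
\end{equation}
Here $M$ is $C^1$, symmetric and positive definite, $V$ and $G$ are locally Lipschitz, and $d$ is measurable. The reference $x_{ref}$ is $C^1$ with $\|\dot x_{ref}\|_\infty\le\overline v_r$.

A map $\Psi(s)=(\Psi_1(s_1),\dots,\Psi_n(s_n))$ is an \emph{admissible transformation} if every $\Psi_i:\R\to[-1,1]$ is odd, nondecreasing and Lipschitz. Its \emph{slope} is the largest of the Lipschitz constants, and its \emph{layer width} is
\[
\sigma=\max_i\max_{0\le u\le1}u\,(1-\Psi_i(u))>0 .
\]
The funnels are $\rho_x(t)=(p_x-q_x)e^{-\mu_xt}+q_x$ and $\rho_v(t)=(p_v-q_v)e^{-\mu_vt}+q_v$, with $p_x>q_x>0$, $p_v>q_v>0$ and $\mu_x,\mu_v\ge0$. The two-stage controller of \cite{DJ} is
\begin{equation}\label{eq:ctrl}
\varepsilon_x=\frac{x-x_{ref}}{\rho_x},\qquad v_r=-\overline v\,\Phi(\varepsilon_x),\qquad
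\varepsilon_v=\frac{v-v_r}{\rho_v},\qquad \tau=-\overline\tau\,\Psi(\varepsilon_v).
\end{equation}
Both $\Phi$ and $\Psi$ are admissible. In addition, $\Phi$ is $C^1$, has slope $L_x$, and satisfies $\Phi_i(1)=1$. The choice $\Phi=\Psi$ made in \cite{DJ} is allowed but not required. The bound $\|\tau\|_\infty\le\overline\tau$ is automatic. The errors are \emph{inside their funnels} when $\|\varepsilon_x\|_\infty<1$ and $\|\varepsilon_v\|_\infty<1$.

We call $\rho_x,\rho_v,\overline v,\overline v_r,\overline\tau,\Phi$ the \emph{design data}, and always assume the first feasibility condition of \cite{DJ},
\begin{equation}\label{eq:feas1}
\overline v\ge\mu_x(p_x-q_x)+\overline v_r+p_v .
\end{equation}
While both errors lie in the closed funnels, $\|v\|_\infty\le\overline v+p_v$. Since $\rho_x\dot\varepsilon_x=v-\dot x_{ref}-\dot\rho_x\varepsilon_x$, condition \eqref{eq:feas1} then gives $\|\dot\varepsilon_x\|_\infty\le2\overline v/q_x$, and hence
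\begin{equation}\label{eq:abar}
\|\dot v_r+\dot\rho_v\varepsilon_v\|_\infty\le\overline a:=2L_x\overline v^{\,2}/q_x+\mu_v(p_v-q_v).
\end{equation}
Let $\Omega$ be the set of $(x,v)$ with $\|v\|_\infty\le\overline v+p_v$ and $\|x-x_{ref}(t)\|_\infty\le\rho_x(t)$ for some $t\geq 0$. Write $\dot M=\sum_kv_k\,\partial M/\partial x_k$.

\begin{assumption}\label{as:inertia}
For some $\underline M>0$, the eigenvalues of $M$ lie in $[\underline M,\kappa\underline M]$ throughout $\Omega$.
\end{assumption}

\begin{assumption}\label{as:load}
At all times and throughout $\Omega$, the \emph{load} satisfies
\[
\|d\|_\infty+\|V+G\|_\infty+\overline a\,\|M\|_\infty+p_v\|\dot M\|_\infty\le\delta\,\overline\tau .
\]
\end{assumption}

For $\kappa\ge1$ and $\delta\in(0,1)$, let $\cP(n,\kappa,\delta)$ be the class of systems, each with its reference and disturbance, that satisfy both assumptions. Throughout,
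\[
\theta=\frac{\delta}{1+\delta}\in\Big(0,\frac12\Big).
\]

\subsection{Problem Statement}
\begin{problem}
Fix the design data. Determine the infimum $L^*(n,\kappa,\delta)$ of the slopes of those admissible $\Psi$ for which, on every member of $\cP(n,\kappa,\delta)$, errors that start at $\varepsilon_x(0)=\varepsilon_v(0)=0$ stay inside their funnels for all time.
\end{problem}

\begin{remark}
Some restriction on the initial error is needed, although the tracking theorem of \cite{DJ} is stated for all initial errors in the funnels. Take $V=G=d=x_{ref}=0$, $\Psi_i(1)=1$ and
$M^{-1}=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$.
The row sums of $M^{-1}$ are positive, so the hypotheses of that theorem hold for all large $\overline\tau$. At $x=0$ and $\varepsilon_v=(1,-1)$, however, $\rho_v\dot\varepsilon_{v,1}\ge\overline\tau-\overline a>0$. By continuity, solutions that start inside the funnel and close enough to this corner leave it. The reason is that saturation of $\tau_i$ alone does not fix the sign of $(M^{-1}\tau)_i$.
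\end{remark}

\section{Feasibility Condition and Tracking Error Analysis}
Define
\begin{equation}\label{eq:Gamma}
\Gamma=1+\frac{\kappa^\theta-1}{2\theta}\le\frac{\kappa^\theta}{2\theta},\qquad
b=\max\Big\{\|\varepsilon_v(0)\|_1,\ \frac{n\sigma}{1-\delta}\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Apply \eqref{eq:ctrl} to a member of $\cP(n,\kappa,\delta)$. If $\|\varepsilon_x(0)\|_\infty<1$ and $\Gamma b<1$, then the solution exists for all $t\ge0$ and satisfies $\|\varepsilon_x(t)\|_\infty<1$ and $\|\varepsilon_v(t)\|_2\le\Gamma b$.
\end{theorem}

\begin{proof}
\textbf{Stage I: The velocity error.}
Let both errors lie in the closed funnels on $[0,T]$. Put $s=\varepsilon_v$ and $\lambda=(1+\delta)/(1-\delta)$. For a fixed $y\in[-1,1]^n$,
\[
\frac{\rho_v}2\frac{d}{dt}\|s-y\|_M^2=(s-y)^\top\Big(-\overline\tau\Psi(s)+\Big[d-V-G-M(\dot v_r+\dot\rho_vs)+\frac{\rho_v}{2}\dot M(s-y)\Big]\Big).
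\]
By \eqref{eq:abar} and Assumption~\ref{as:load}, the square bracket has $\ell_\infty$ norm at most $\delta\overline\tau$. Also, $s^\top\Psi(s)\ge\|s\|_1-n\sigma$ and $y^\top\Psi(s)\le\|y\|_1$. Therefore
\begin{equation}\label{eq:fejer}
\frac{\rho_v}2\frac{d}{dt}\|s-y\|_M^2\le-(1-\delta)\,\overline\tau\,\big(\|s\|_1-\lambda\|y\|_1-b\big).
\end{equation}
For $r\ge0$ let $K_r=\{y\in[-1,1]^n:\|y\|_1\le r\}$, and set
\[
D_t(r)=\min_{y\in K_r}\|s(t)-y\|_{M(x(t))},\qquad D(r)=\max_{t\in[0,T]}D_t(r).
\]
Let $t_r$ be the first time at which the maximum is attained. We claim that $\|s(t_r)\|_1\le\lambda r+b$. Otherwise $t_r>0$, and by \eqref{eq:fejer} the distances to all points of $K_r$ are nonincreasing on an interval that ends at $t_r$. This contradicts the choice of $t_r$. For $r=0$ the claim gives $D(0)\le b\sqrt{\kappa\underline M}$.

Let $0\le r'<r$, and let $y'\in K_{r'}$ attain $D_{t_r}(r')$. With $u=(r-r')/(\lambda r+b-r')\in(0,1)$, the claim shows that $(1-u)y'+u\,s(t_r)\in K_r$. Hence
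\[
D(r)\le(1-u)D(r')=\Big(1+\frac{r-r'}{b+(\lambda-1)r}\Big)^{-1}D(r').
\]
Multiplying these inequalities along a partition of $[0,r]$ and letting the mesh tend to zero yields
\[
D(r)\le D(0)\big(1+(\lambda-1)r/b\big)^{-1/(\lambda-1)} .
\]
For every $r$ we have $\|s(t)\|_2\le r+D(r)/\sqrt{\underline M}$. Choose $r=b(\kappa^\theta-1)/(\lambda-1)$. Since $\frac12-\frac\theta{\lambda-1}=\theta$ and $\frac\lambda{\lambda-1}=\frac1{2\theta}$, we obtain $\|s(t)\|_2\le r+b\kappa^\theta=\Gamma b$ on $[0,T]$.

\textbf{Stage II: The position error.}
This step follows \cite{DJ}. Suppose that a funnel boundary is first reached at time $T$. Stage I gives $\|\varepsilon_v(T)\|_\infty<1$, so $\varepsilon_{x,i}(T)=\pm1$ for some $i$. The derivative of $\pm(x_i-x_{ref,i})-\rho_x$ at $T$ must be nonnegative. It is, however, strictly less than $-\overline v+p_v+\overline v_r+\mu_x(p_x-q_x)\le0$. So no boundary is reached. The state is then bounded on finite intervals, and the solution is global.
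\end{proof}

\begin{remark}
Using only $y=0$ in \eqref{eq:fejer} is the kinetic energy argument, and gives $\sqrt\kappa$ in place of $\Gamma$. One always has $\Gamma\le\sqrt\kappa$. For $\delta=1/4$ and $\kappa=10^5$, the two factors are $23.5$ and about $316$.
\end{remark}

\section{Worst-Case Design and Theoretical Analysis}
We now show that Theorem~\ref{thm:upper} has the correct exponents, whatever the shape of $\Psi$.

\begin{theorem}\label{thm:lower}
Let $\delta,\alpha\in(0,1)$. There are $c,C>0$, depending only on $\delta$ and $\alpha$, with the following property. Let $\kappa\ge C$ and $n\ge C\log\kappa$. Fix any design data and any admissible $\Psi$ of slope at most $L$, where $L>0$. Then each of the following occurs for some member of $\cP(n,\kappa,\delta)$ with constant $M$, with $V=G=x_{ref}=0$, and with $x(0)=0$.
\begin{itemize}
\item[(i)] Growth from rest: $v(0)=0$, and $\|\varepsilon_v(t)\|_\infty\ge c\,(n\kappa^\theta)^{1-\alpha}/L$ at some time.
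\item[(ii)] Growth at any slope: for a given $a\in(0,1)$, $\|\varepsilon_v(0)\|_1\le a$, and $\|\varepsilon_v(t)\|_\infty\ge c\,a\,\kappa^{(1-\alpha)\theta}$ at some time.
\item[(iii)] Loss of the position funnel: $v(0)=0$, and $\|\varepsilon_x(t)\|_\infty=1$ at some time, provided that $L\le c'n^{1-\alpha}$. Here $c'>0$ depends only on $\delta$, $\alpha$, $L_x$ and the scalar design parameters.
\end{itemize}
\end{theorem}

Fix $\beta>0$ so small that
\begin{equation}\label{eq:beta}
\gamma:=\delta-7\beta>\beta,\qquad\frac{\gamma-\beta}{1+\gamma}\ge(1-\alpha)\theta .
\end{equation}
We shall construct a matrix $N$ and a growing path $s$ with $\|N\dot s+\Psi(s)\|_\infty\le\delta-\beta$. After rescaling, $N$ becomes the inertia, $s$ becomes $\varepsilon_v$, and the residual is supplied by the disturbance. Unless stated otherwise, constants depend only on $\delta$ and $\alpha$.

\subsection{A Self-Similar Gram Matrix}
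The error will be passed along a sequence of blocks of joints, in steps of geometrically decreasing duration. In the next lemma, $g_{jk}$ represents the net braking torque that block $k$ needs during step $j$, and $\chi_{j-k}$ is the part that the controller will provide.

\begin{lemma}\label{lem:gram}
There exist $h>0$, an integer $W\ge1$, a bounded sequence $F_0,F_1,\dots$ in a real Hilbert space, and numbers $\chi_l\in[-1,1]$, $l\in\mathbb Z$, such that
\[
\chi_l=1\ \ (l\ge0),\qquad\chi_l=0\ \ (l\le-W),\qquad|\chi_{l+1}-\chi_l|\le\beta,
\]
and, with $t_j=e^{-jh}-e^{-(j+1)h}$,
\begin{equation}\label{eq:gram}
\langle F_j-F_{j+1},F_k\rangle=e^{\gamma hk}\,t_j\,g_{jk},\qquad|g_{jk}-\chi_{j-k}|\le\gamma+2\beta\qquad(j,k\ge0).
\end{equation}
In particular, $|g_{jk}|\le2$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$ define $f_t\in L^2(0,1)$ by
\[
\sqrt\gamma\,f_t(r)=\begin{cases}(1+\gamma)\,t^{-\gamma}r^{\gamma/2},&r<t,\\(1-\gamma)\,r^{-\gamma/2},&r\ge t.\end{cases}
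\]
For $t'\le t$, integration over $(0,t')$, $(t',t)$ and $(t,1)$ gives
\[
\langle f_t,f_{t'}\rangle=\frac{1-\gamma}\gamma+(1-\gamma)t^{1-\gamma}+(1+\gamma)t^{-\gamma}t'.
\]
Thus $t\mapsto f_t$ is bounded and continuous. For $u,u'\ge0$, the product $\langle f_{e^{-u}},f_{e^{-u'}}\rangle$ is continuous and piecewise $C^1$ in $u$, with derivative $-e^{\gamma u'-u}g_0(u-u')$, where
\[
g_0(z)=\begin{cases}1+\gamma,&z>0,\\(1-\gamma)^2e^{\gamma z}-\gamma(1+\gamma)e^{(1+\gamma)z},&z<0.\end{cases}
\]
Note that $|g_0|\le1+\gamma$, $g_0(-\infty)=0$ and $g_0(0^-)=1-3\gamma$. The mean of the two limits at zero is $1-\gamma$.

We smooth the jump by setting $F(u)=\omega^{-1}\int_0^\omega f_{e^{-u-r}}\,dr$. For $0\le u_1\le u_2$, Fubini's theorem gives
\begin{equation}\label{eq:smooth}
\langle F(u_1)-F(u_2),F(u')\rangle=\int_{u_1}^{u_2}e^{\gamma u'-u}g(u-u')\,du,
\end{equation}
where
\[
g(z)=\frac1{\omega^2}\int_0^\omega\!\!\int_0^\omega e^{\gamma r'-r}g_0(z+r-r')\,dr\,dr' .
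\]
The function $g$ is uniformly continuous and tends to $0$ at $-\infty$. If $z\ge0$, the argument of $g_0$ is at least $-\omega$, and it is positive on at least half of the square. Put $\gamma_1=\gamma+\beta$. For small enough $\omega$ we therefore have $|g|\le1+\gamma_1$ on $\R$ and $g\ge1-\gamma_1$ on $[0,\infty)$.

Let $u_0=\min\{\gamma_1,(1-\gamma_1)/2\}$. Let $P$ be the odd continuous function that equals $0$ on $[0,u_0]$, equals $1$ on $[1-\gamma_1,\infty)$, and is affine in between. Checking the breakpoints shows that $|u-P(u)|\le\gamma_1$ for $|u|\le1+\gamma_1$. Hence $\chi=P\circ g$ is uniformly continuous, equals $1$ on $[0,\infty)$, vanishes near $-\infty$, and satisfies $|g-\chi|\le\gamma+\beta$.

Choose $h$ so that $g$ and $\chi$ vary by at most $\beta$ on intervals of length $h$. Then choose $W$ so that $\chi=0$ on $(-\infty,-Wh]$. Set $F_j=F(jh)$ and $\chi_l=\chi(lh)$. By \eqref{eq:smooth}, $g_{jk}$ is a weighted mean of $g$ over $[(j-k)h,(j-k+1)h]$, which proves \eqref{eq:gram}.
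\end{proof}

\subsection{A Cascade for an Arbitrary Transformation}
A bounded monotone function is nearly constant on most multiplicative ranges of its argument. We operate each joint in such a range, and obtain the required total error by adjusting the number of joints in a block.

\begin{lemma}\label{lem:cascade}
There are an integer $B$ and constants $c_0,C_0>0$ with the following property. Let $\Psi$ be admissible, let $A>0$, and let $J\ge W$ be an integer with $B(J+1)\le n$. Then there are nonempty sets $E\subset I\subset[1;n]$ with $|E|\le BW$ and $|I|\le B(J+1)$, a positive semidefinite matrix $N_0$ on $\R^I$, a vector $w\in\R^I$, and a continuous piecewise linear path $y:[0,T_1]\to\R^I$ such that
\begin{itemize}
\item[(a)] $\|N_0\dot y+\Psi(y)\|_\infty\le\gamma+5\beta$;
\item[(b)] $\|N_0\|_\infty\le C_0$ and $\|\dot y\|_\infty\le C_0e^{(1+\gamma)hJ}$;
\item[(c)] $y(0)$ is supported on $E$, $|y_i(t)|\le A$ for all $i\in E$ and all $t$, and $\|y(T_1)\|_\infty\ge c_0Ae^{(\gamma-\beta)hJ}$;
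\item[(d)] $w$ is supported on $E$, $N_0w=0$, and $1\le|w_i|\le B/\beta$ for $i\in E$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $0<\eta\le\beta/(16W^2)$ with $1-\eta\ge e^{-\beta h}$. Put $\zeta=\eta/3$, $Q=\lceil1/\beta\rceil$, $B=\lceil2/(\beta\zeta^Q)\rceil$, and
\[
Z_k=\tfrac12Ae^{-\gamma hW}(1-\eta)^k,\qquad Y_k=e^{\gamma hk}Z_k,\qquad k\in[0;J].
\]

\textbf{Stage I: The blocks.}
We build disjoint blocks $I_0,\dots,I_J$ in turn. To build $I_k$, take an unused joint $i$. On at least one of the $Q$ intervals $[\zeta^{l+1}Y_k,\zeta^lY_k]$, $l\in[0;Q-1]$, the function $\Psi_i$ increases by at most $\beta$. Call this interval $[\zeta\hat a_i,\hat a_i]$, and let $\psi_i=\max\{\beta,\Psi_i(\zeta\hat a_i)\}\in[\beta,1]$. Then $\psi_i\hat a_i\in[\beta\zeta^QY_k,Y_k]$.

Add joints to $I_k$ until $\Sigma_k=\sum_{i\in I_k}\psi_i\hat a_i$ is first at least $2Y_k$. Then $2\le|I_k|\le B$ and $\Sigma_k\le3Y_k$. Put $a_i=\hat a_iY_k/\Sigma_k\in[\hat a_i/3,\hat a_i/2]$. Since $[\eta a_i,2a_i]\subset[\zeta\hat a_i,\hat a_i]$,
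\begin{equation}\label{eq:block}
\sum_{i\in I_k}\psi_ia_i=Y_k,\qquad a_i\le Y_k,\qquad|\Psi_i-\psi_i|\le\beta\ \text{ on }[\eta a_i,2a_i].
\end{equation}
Let $I=I_0\cup\dots\cup I_J$ and $E=I_0\cup\dots\cup I_{W-1}$. Define the symmetric matrix $N_0$ by
\[
y^\top N_0y=\Big\|\sum_{k=0}^Jz_k(y)F_k\Big\|^2,\qquad z_k(y)=e^{-\gamma hk}\sum_{i\in I_k}\psi_iy_i .
\]
Its entries between blocks $k$ and $k'$ are at most $e^{-\gamma h(k+k')}\sup_j\|F_j\|^2$ in absolute value, so $\|N_0\|_\infty$ is bounded by a constant. In each block $I_k\subset E$, put $w_i=-(|I_k|-1)/\psi_i$ for one joint and $w_i=1/\psi_i$ for the others. Put $w_i=0$ outside $E$. All $z_k(w)$ vanish, which gives (d).

\textbf{Stage II: The path.}
Define points $y^0,\dots,y^J$ as follows, for $i\in I_k$.
\begin{itemize}
\item If $k<j$, let $y_i^j=\eta a_i$.
\item If $k>j$, choose $y^j_i\in[-\eta a_i,\eta a_i]$ with $\Psi_i(y^j_i)=\chi_{j-k}\Psi_i(\eta a_i)$, taking $y_i^j=0$ when $k\ge j+W$. This is possible because $\Psi_i$ is odd and continuous.
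\item If $k=j$, let $y_i^j=\big(1-Z_j^{-1}\sum_{l>j}z_l(y^j)\big)a_i$.
\end{itemize}
For $l>j$ we have $|z_l(y^j)|\le\eta Z_l\le\eta Z_j$, and fewer than $W$ of these terms are nonzero. So the factor in the last item differs from $1$ by at most $W\eta\le1/2$. In all three cases, \eqref{eq:block} gives
\begin{equation}\label{eq:way}
|\Psi_i(y_i^j)-\psi_i\chi_{j-k}|\le\beta,\qquad|y_i^j|\le2a_i .
\end{equation}
In step $j\in[0;J-1]$, the path moves from $y^j$ to $y^{j+1}$ at constant velocity in time $Z_{j+1}t_j$. Only blocks $j,\dots,j+W$ move, and each of their joints moves by at most $4Z_je^{\gamma h(j+W)}$. Since $Z_{j+1}\ge Z_j/2$ and $t_j=(1-e^{-h})e^{-jh}$, this proves (b).

The first two claims of (c) follow from the definition of $y^0$ and from $2Y_k\le A$ for $k<W$. At the end, $y_i^J=a_i$ on $I_J$, so $\|y^J\|_\infty\ge Y_J/B\ge c_0Ae^{(\gamma-\beta)hJ}$.

\textbf{Stage III: The torques.}
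Let $\hat z^j=(\eta Z_0,\dots,\eta Z_{j-1},Z_j,0,\dots,0)$. By construction, $z(y^j)-\hat z^j$ has zero sum, is supported on $[j;j+W-1]$, and has $\ell_1$ norm at most $2W\eta Z_j$. The only nonzero entries of $\hat z^j-\hat z^{j+1}$ are $Z_{j+1}$ at $j$ and $-Z_{j+1}$ at $j+1$. Therefore
\[
\sum_lz_l(y^j-y^{j+1})F_l=Z_{j+1}(F_j-F_{j+1})+\sum_l\xi_lF_l ,
\]
where $\xi$ has zero sum, is supported on $[j;j+W]$, and satisfies $\|\xi\|_1\le4W\eta Z_j$. Summation by parts gives
$\sum_l\xi_lF_l=\sum_{l=j}^{j+W-1}(\xi_j+\dots+\xi_l)(F_l-F_{l+1})$.
By \eqref{eq:gram} and $t_l\le t_j$, for every $k$,
\[
\Big|\Big\langle\sum_l\xi_lF_l,F_k\Big\rangle\Big|\le8W^2\eta Z_j\,e^{\gamma hk}t_j\le\beta Z_{j+1}e^{\gamma hk}t_j .
\]
For $i\in I_k$ we have $(N_0\dot y)_i=\psi_ie^{-\gamma hk}\langle\sum_lz_l(\dot y)F_l,F_k\rangle$. During step $j$ it follows that $|(N_0\dot y)_i+\psi_ig_{jk}|\le\beta$, and hence
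\[
|(N_0\dot y)_i+\psi_i\chi_{j-k}|\le\gamma+3\beta .
\]
By monotonicity, $\Psi_i(y_i)$ stays between its values at the two ends of the step. By \eqref{eq:way} and $|\chi_{l+1}-\chi_l|\le\beta$, both values are within $2\beta$ of $\psi_i\chi_{j-k}$. This proves (a).
\end{proof}

\subsection{Starting from Rest}
It remains to bring the joints of $E$ to $y(0)$ against their own feedback, with $A$ nearly as large as $n/L$. We make these joints oscillate, so that their feedback torque almost vanishes on average. A lever passes the oscillating part of that torque to several other joints, which move less. Repeating this gives a tree whose leaves barely excite their controllers.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $C_1=(5+B/\beta^2)/\beta$ and fix an even integer $R\ge C_1^{1/\alpha}$. Let
\[
C_2=C_0+2+2B/\beta^2,\qquad C_3=C_0+2R+3 .
\]
Let $J$ be the largest integer for which $S=C_2e^{(1+\gamma)hJ}$ satisfies $C_3S/\beta\le\kappa$. Let $H$ be the largest integer with $2BWR^H\le n/2$. If $C$ is large enough, the hypotheses give $J\ge W$, $B(J+1)\le n/2$ and $H\ge1$. Define
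\[
A_l=\frac\beta L\Big(\frac R{C_1}\Big)^{H-l}\quad(l\in[0;H]),\qquad A=A_0 .
\]
The maximality of $J$ and $H$, the bound $R/C_1\ge R^{1-\alpha}$, and \eqref{eq:beta} give a constant $c_1>0$ with
\begin{equation}\label{eq:sizes}
A\ge c_1n^{1-\alpha}/L,\qquad e^{(\gamma-\beta)hJ}\ge c_1\kappa^{(1-\alpha)\theta}.
\end{equation}
Apply Lemma~\ref{lem:cascade} with these $A$ and $J$, and extend $N_0$ by zero to $\R^n$.

\textbf{Stage I: The inertia.}
Let $E_0=E$. For $l<H$, give each joint of $E_l$ its own $R$ unused joints as children, and let $E_{l+1}$ be the set of these children. At most $2BWR^H\le n/2$ new joints are needed. Put $w_j=1$ on half of the children of each joint and $w_j=-1$ on the other half. For every parent $i$, define the vector $\ell_i$ by
$\ell_i^\top s=s_i-\beta\sum_{j\text{ child of }i}s_j$. Set
\[
N=N_0+\sum_i\ell_i\ell_i^\top+\frac\beta S\,\mathrm{Id}.
\]
Each joint appears in at most two of the $\ell_i$, so $\|N\|_2\le\|N\|_\infty\le C_3$. Thus $N$ is positive definite with condition number at most $C_3S/\beta\le\kappa$.

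\textbf{Stage II: The path.}
Let $T_0$ be a positive integer multiple of $4A$ with $\|N_0y(0)\|_\infty\le\beta T_0$, and let $T=T_0+T_1$. On $I$, define a base path $\hat y$ as $(t/T_0)y(0)$ on $[0,T_0]$, as $y(t-T_0)$ on $[T_0,T]$, and as $y(T_1)$ afterwards. Let $\Lambda$ be the triangle wave of period $4$ and amplitude $1$ with $\Lambda(t)=t$ on $[-1,1]$.

We proceed through the levels $l=0,\dots,H-1$. Suppose that $i\in E_l$ has a base path with $\hat y_i(0)=0$ and $|\hat y_i|\le A_l$, as is true for $l=0$. Define
\begin{equation}\label{eq:dither}
s_i(t)=\hat y_i(t)+\frac{A_lw_i}\beta\Lambda(t/A_l),\qquad\dot\phi_i=\overline\Psi_i-\Psi_i(s_i),\qquad\phi_i(0)=0 .
\end{equation}
Here $\overline\Psi_i$ is the mean of $\Psi_i(s_i)$ over the current period $[4kA_l,4(k+1)A_l]$. Both $\phi_i$ and the oscillating term vanish at the ends of each period. For $l=0$ only, we set both to zero for $t\ge T_0$.

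Over a period, the oscillating term is uniformly distributed on $[-U,U]$, where $U=A_l|w_i|/\beta$. Since $\Psi_i$ is nondecreasing and odd,
\[
\overline\Psi_i\le\frac1{2U}\int_{A_l-U}^{A_l+U}\Psi_i=\frac1{2U}\int_{U-A_l}^{U+A_l}\Psi_i\le\frac{A_l}U\le\beta .
\]
Likewise $\overline\Psi_i\ge-\beta$. Consequently
\begin{equation}\label{eq:amp}
|\dot\phi_i+\Psi_i(s_i)|\le\beta,\qquad|\dot\phi_i|\le2,\qquad|\phi_i|\le4A_l,\qquad|s_i|\le(1+B/\beta^2)A_l ,
\end{equation}
where for $l=0$ the first bound is asserted only on $[0,T_0]$.

Give every child $j$ of $i$ the base path $\hat y_j=(s_i-\phi_i)/(\beta R)$. Then $\hat y_j(0)=0$ and $|\hat y_j|\le C_1A_l/R=A_{l+1}$, so the recursion continues. Finally, put $s_i=\hat y_i$ on $E_H$ and on $I\setminus E$, and $s_i=0$ on the unused joints.

The oscillating terms added to siblings cancel, so $\ell_i^\top s=\phi_i$. By (d), $N_0\dot s=N_0\dot{\hat y}$. On $I$ we have $|\dot s_i|\le S$, by (b) and the choice of $C_2$. If a parent obeys this bound, then each child obeys $|\dot s_j|\le(S+2)/(\beta R)+1/\beta\le S$. Thus the last term of $N$ contributes at most $\beta$ to every entry of $N\dot s$. Apart from that term, the $i$-th entry of $N\dot s+\Psi(s)$ is
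\[
(N_0\dot{\hat y})_i+\dot\phi_i-\beta\dot\phi_{\mathrm{parent}(i)}+\Psi_i(s_i),
\]
with undefined terms omitted. We bound its absolute value in four cases.
\begin{itemize}
\item For $i\in I$ and $t<T_0$, it is at most $2\beta$, by the choice of $T_0$ and \eqref{eq:amp}. Note that $s_i=0$ on $I\setminus E$ at these times.
\item For $i\in I$ and $T_0<t<T$, it is at most $\gamma+5\beta$, by (a).
\item For $i\in E_l$ with $0<l<H$, it is at most $3\beta$, by \eqref{eq:amp}.
\item For $i\in E_H$, it is at most $2\beta+LA_H=3\beta$.
\end{itemize}
Since $\gamma+6\beta=\delta-\beta$, we have proved that
\begin{equation}\label{eq:path}
\|N\dot s+\Psi(s)\|_\infty\le\delta-\beta\quad\text{on }[0,T].
\end{equation}
Moreover $s(0)=0$, and (c) and \eqref{eq:sizes} give $\|s(T)\|_\infty\ge c_0c_1^2(n\kappa^\theta)^{1-\alpha}/L$.

For (ii) we omit the tree and the initial phase. Apply Lemma~\ref{lem:cascade} with $A=a/(BW)$, and take $N=N_0+(\beta/S)\mathrm{Id}$, $s=y$ extended by zero, and $T=T_1$. Then \eqref{eq:path} holds again, $\|s(0)\|_1\le a$, and $\|s(T)\|_\infty\ge c_0c_1a\kappa^{(1-\alpha)\theta}/(BW)$.

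\textbf{Stage III: The closed loop.}
For $m>0$ let $M=mN$ and $\vartheta(t)=\int_0^t\overline\tau/(m\rho_v)$. Let $x$ solve
\[
\dot x=-\overline v\,\Phi(x/\rho_x)+\rho_v\,s(\vartheta(t)),\qquad x(0)=0 .
\]
Then $\varepsilon_v(t)=s(\vartheta(t))$, and $x$ is the solution of \eqref{eq:plant}--\eqref{eq:ctrl} for the disturbance
\[
d(t)=\overline\tau\,\big[N\dot s+\Psi(s)\big](\vartheta(t))+mN(\dot v_r+\dot\rho_v\varepsilon_v).
\]
As long as $\|\varepsilon_x\|_\infty\le1$, the computation that gave \eqref{eq:abar} yields
$\|\dot v_r+\dot\rho_v\varepsilon_v\|_\infty+\overline a\le C_4(1+\|\varepsilon_v\|_\infty)$,
where $C_4$ depends only on $L_x$ and the scalar design parameters. By \eqref{eq:path}, Assumption~\ref{as:load} then holds whenever
\begin{equation}\label{eq:small}
m\,C_3C_4(1+\|\varepsilon_v\|_\infty)\le\beta\overline\tau .
\end{equation}
Once the required event has occurred, we set $d=0$, which preserves the assumption.

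For (i) and (ii), take $m$ small. The path $s$ does not depend on $m$ and is traversed in time at most $mp_vT/\overline\tau$, with $\dot x$ bounded independently of $m$. So for small enough $m$, both $\|\varepsilon_x\|_\infty<1$ and \eqref{eq:small} hold until $\vartheta=T$. This proves (i) and (ii).

For (iii), use the path of (i) with $m=4p_x\overline\tau/(q_vA)^2$. Follow it until $\|\varepsilon_x\|_\infty=1$ or $\vartheta=2A$, whichever comes first. During this time $\|\varepsilon_v\|_\infty\le(1+B/\beta^2)A$. By \eqref{eq:sizes}, a small $c'$ makes $A$ so large that \eqref{eq:small} holds and $q_vA\ge2\overline v$. Suppose that $\|\varepsilon_x\|_\infty<1$ throughout, and take any $i\in E$. For $\vartheta\in[A/2,3A/2]$, equation \eqref{eq:dither} gives $\operatorname{sign}(w_i)s_i\ge A/(2\beta)-A\ge A$. Hence $\operatorname{sign}(w_i)\dot x_i\ge q_vA/2$ for a time of at least $mq_vA/\overline\tau$. The joint travels at least $2p_x$, which contradicts $|x_i|<p_x$.
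\end{proof}

\begin{remark}
The examples can be made to satisfy the structural assumption of \cite{DJ} that $M^{-1}$ has positive row sums. Let $u\in\{-1,1\}^n$ maximize $u^\top N^{-1}u$. Comparing $u$ with the vector obtained by flipping its $i$-th sign gives $u_i(N^{-1}u)_i\ge(N^{-1})_{ii}>0$. With $D=\operatorname{diag}(u)$, replace $N$ by $DND$ and $s$ by $Ds$. Since $\Psi$ is odd in each entry, \eqref{eq:path} is preserved. So that assumption does not improve the exponents.
\end{remark}

\section{Consequences for Controller Design}

\subsection{The Least Slope}
\begin{corollary}\label{cor:slope}
Let $\delta,\alpha\in(0,1)$, and let $c,C$ be as in Theorem~\ref{thm:lower}. For $\kappa\ge C$ and $n\ge C\log\kappa$,
\[
c\,\big(n\kappa^\theta\big)^{1-\alpha}\le L^*(n,\kappa,\delta)\le\frac{n\kappa^\theta}{\theta(1-\delta)} .
\]
The upper bound holds for all $n\ge1$ and $\kappa\ge1$. In particular, for fixed $\delta$,
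\[
L^*(n,\kappa,\delta)=\big(n\,\kappa^{\delta/(1+\delta)}\big)^{1+o(1)}\qquad\text{as }\kappa\to\infty\text{ and }n/\log\kappa\to\infty .
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, put $L=n\kappa^\theta/(\theta(1-\delta))\ge2$. Let $\Psi_i(u)=\sin(Lu)$ for $|u|\le\pi/(2L)$, and $\Psi_i(u)=\operatorname{sign}u$ otherwise. This is a $C^1$ saturation transformation in the sense of \cite{DJ}. From $\sin z\ge2z/\pi$ on $[0,\pi/2]$ we get $\sigma\le\pi/(8L)$. By \eqref{eq:Gamma}, $\Gamma b\le\pi/16<1$, so Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Comparison of the Transformation Functions}
By Corollary~\ref{cor:slope}, the clipped sine already attains the best exponents. The zeroing transformations of \cite{DJ} cannot do better when they are odd. Such a function agrees on $[-1,1]$ with an admissible one, so using it in the torque law gives the same trajectory until the velocity funnel is lost.

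A steeper transformation does not remove the sensitivity to initial errors either. For small $\sigma$, Theorem~\ref{thm:upper} tolerates $\|\varepsilon_v(0)\|_1<2\theta\kappa^{-\theta}$. In the range of Theorem~\ref{thm:lower}, part (ii) shows that no slope guarantees a radius larger than $c^{-1}\kappa^{-(1-\alpha)\theta}$.

\subsection{Trade-off Between Torque and Slope}
Suppose that the slope may not exceed $n\kappa^p$, where $0<p<1/2$. Let $\kappa\to\infty$ with $n/\log\kappa\to\infty$ and $n$ at most polynomial in $\kappa$. By Corollary~\ref{cor:slope}, both funnels can eventually be guaranteed from zero error if $\theta<p$, and cannot if $\theta>p$. The critical ratio of torque limit to load is therefore
\[
\frac1\delta=\frac1p-1 .
\]
For example, the threshold for a slope of $n\kappa^{1/4}$ is three times the load.

\section{Conclusion}
For the jointwise controller \eqref{eq:ctrl} with odd nondecreasing transformations, we determined the exponents of the least slope that preserves both funnels from zero error. When $\kappa$ and $n/\log\kappa$ are large, the exponent of $n$ is $1$ and that of $\kappa$ is $\delta/(1+\delta)$. The lower bound is asymptotic and its constants are large, so it does not give the optimal slope for a fixed small number of joints. The factor $\kappa^\theta$ is shown to be necessary for the velocity funnel. For the position funnel alone, we proved only the nearly linear lower bound in $n$. Controllers with memory, or with feedback between joints, are not covered.

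\end{document}
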